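# Uniform Virtual Contraction of Flexible-joint Robots with Curved Inertia Requires Jerk or Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The virtual differential passivity based controller of Reyes-Báez, van der Schaft and Jayawardhana makes a virtual copy of a flexible-joint robot contract at a prescribed rate along every motion of the actual robot. It is scheduled on the actual link acceleration and jerk, and their removal was left open. We settle this question for the same virtual system, with revolute joints and linear springs. If the link inertia metric is curved, no smooth static feedback scheduled only on position, velocity and acceleration gives a positive rate that is uniform over motions. We characterize the inertias for which this obstruction occurs; for all others, position and velocity suffice. In both cases, one controller state driven by the link speed removes acceleration and jerk, while keeping strict differential passivity of the virtual system and global exponential tracking at any rate.

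## 1. Introduction

In a flexible-joint robot (FJR), four integrations separate the motor torque from the link position. Tracking controllers therefore tend to involve link acceleration and jerk, as in the feedback linearization of Spong (1987) and the designs compared in Brogliato et al. (1995). Several schemes avoid these signals. Jerk is eliminated in Loría and Ortega (1995), joint torque feedback is used in Albu-Schäffer et al. (2007), and cascaded approximate differentiators are used in Loría (2013). These works concern the stability of a desired solution.

Virtual differential passivity based control (v-dPBC) provides a stronger certificate. It combines partial contraction (Wang and Slotine, 2005) with differential passivity (van der Schaft, 2013). In Reyes-Báez et al. (2017), an FJR in port-Hamiltonian (pH) form is embedded in a virtual system parametrized by the actual motion. Feedback then makes this system contract at a rate that does not depend on the motion. The feedback uses the actual acceleration and jerk, and removing them is posed there as an open problem. The method is developed further in Reyes-Báez et al. (2020). To our knowledge, it was not known whether either signal is necessary.

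In this work we determine when they are. Call the *order* of a controller the highest derivative of the actual link position that it uses. Its dependence on the virtual state is unrestricted. For revolute FJRs with linear springs, we prove the following.

1. If the link inertia is *lockable* (Definition 4), no static feedback of order two gives a uniform contraction rate. Every curved inertia is lockable, including that of any serial arm whose moment of inertia about the first axis depends on the posture. Stable position-driven filters do not help (Theorem 1).
2. For static feedback that is constant or periodic in time, the obstruction appears in the Floquet multipliers along periodic motions. No storage function or uniform overshoot is assumed (Theorem 2).
3. If the inertia is not lockable, static feedback of order one achieves every rate (Theorem 3).
4. For every inertia, order one and a single speed-driven state achieve every rate (Theorem 4).

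The lower bounds concern contraction of this virtual system along all motions. They do not say that tracking by other methods needs jerk.

The mechanism is that fast loops of the actual links rotate the virtual velocity, so that bounded forces cannot move one component of the virtual position. This resembles dynamical decoupling (Viola et al., 1999). The Riemannian reading of the Coriolis matrix is classical; see Spong (1992) and Wensing and Slotine (2023). Restrictions caused by fast parameters or large inputs appear in Blanchini (2000), Manchester and Slotine (2017) and Duvall and Sontag (2023). Our designs use the approximate differentiation of Kelly et al. (1994) and the dynamic gain scaling of Praly (2003) and Krishnamurthy and Khorrami (2004).

Section 2 fixes the notions of contraction and passivity. Section 3 presents the model and the locking motions. Section 4 contains the lower bounds and the controllers. Section 5 treats a two-link example, and Section 6 concludes.

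## 2. Contraction and differential passivity of virtual systems

A virtual control system $\dot x_v=\Gamma(x_v,x,u)$ is a system that reduces to the actual one when $x_v=x$. A *motion* is a smooth trajectory $x(\cdot)$ of the actual system under any input. We close the virtual loop with a smooth controller

$$u=\eta(x_v,x,z,t)+\omega,\qquad \dot z=h(x_v,x,z,t),\tag{1}$$

where $\omega$ is an external input and $z$ ranges over an open subset of a Euclidean space. The controller is *static* if $z$ is absent. Variations are taken with respect to $x_v(0)$ and $\omega$, with the motion and $z(0)$ fixed. Thus $\delta z=0$ if $h$ does not depend on $x_v$.

**Definition 1.** The closed-loop virtual system has *contraction rate* $\beta>0$ if for every compact set $\mathcal K$ there is a constant $G$ with the following property. For every motion and every $\omega$, the variations with $\delta\omega=0$ satisfy

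$$|\delta x_v(t)|\le Ge^{-\beta t}|\delta x_v(0)|\tag{2}$$

whenever $(x_v,x,z)\in\mathcal K$ at the times $0$ and $t$.

**Definition 2.** The system is *strictly differentially passive with rate* $\beta$ if there are an output $y$ and a locally Lipschitz storage function $W$ such that, along every motion,

$$\dot W\le-2\beta W+\delta y^\top\delta\omega .$$

On each compact set of $(x_v,x,z)$, and uniformly in $t$, we require $c_1|\delta x_v|^2\le W\le c_2(|\delta x_v|^2+|\delta z|^2)$ with $c_1,c_2>0$.

As in Forni and Sepulchre (2014), $W$ need not be quadratic. Definition 2 implies Definition 1. Our lower bounds exclude the weaker property, and our controllers have the stronger one.

The controller is applied to the actual system by setting $x_v=x$ and $\omega=0$. It *tracks $x_d$ at rate* $\beta$ if every resulting solution exists for $t\ge0$ and satisfies $|x(t)-x_d(t)|\le ce^{-\beta t}$, with $c$ depending on the initial state.

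We shall need the real form of a known fact about matrix semigroups (Radjavi and Rosenthal, 2000).

**Lemma 1.** *A multiplicative semigroup $\mathcal S$ of real $d\times d$ matrices with spectral radii at most one, and with no nontrivial common invariant subspace, is bounded.*

*Proof.* Adjoin the identity and let $\mathcal A$ be the linear span of $\mathcal S$. The set $\mathcal I=\{X\in\mathcal A:\operatorname{tr}XY=0\ \text{for all }Y\in\mathcal A\}$ is an ideal of nilpotent matrices, hence a nilpotent ideal. The invariant subspace $\mathcal I\mathbb R^d$ is therefore proper, so $\mathcal I=0$.

Choose a basis $Y_i$ of $\mathcal A$ from $\mathcal S$. The numbers $\operatorname{tr}XY_i$ are then linear coordinates on $\mathcal A$. On $\mathcal S$ they are bounded by $d$. ∎

## 3. Flexible-joint robots as port-Hamiltonian systems

### 3.1 The virtual system and the order of a controller

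Let $q,\theta\in\mathbb R^n$ be the link and motor positions, with momenta $p,p_m$. The Hamiltonian is

$$H=\tfrac12p^\top M^{-1}(q)p+\tfrac12p_m^\top M_m^{-1}p_m+P(q)+\tfrac12(\theta-q)^\top K(\theta-q).$$

**Assumption 1.** The link inertia $M(q)>0$, damping $D(q)\ge0$ and potential $P(q)$ are smooth and $2\pi$-periodic in each coordinate. The motor inertia $M_m>0$, motor damping $D_m\ge0$ and stiffness $K>0$ are constant. All these matrices are symmetric. References $q_d$ are smooth and bounded together with their first four derivatives.

This assumption holds throughout. With $p_v=M(q)\dot q_v$, the pH-like virtual system of Reyes-Báez et al. (2017) reads

$$\begin{aligned}
M(q)\ddot q_v+C(q,\dot q)\dot q_v+D(q)\dot q_v+\nabla P(q_v)&=K(\theta_v-q_v),\\
M_m\ddot\theta_v+D_m\dot\theta_v+K(\theta_v-q_v)&=u.
\end{aligned}\tag{3}$$

Here $C=S+\frac12\dot M$, where $S$ is the skew-symmetric gyroscopic matrix. As in Reyes-Báez et al. (2020), we take the Christoffel form

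$$C_{kj}=\tfrac12\sum_i(\partial_iM_{kj}+\partial_jM_{ki}-\partial_kM_{ij})\dot q_i .$$

The actual robot is (3) with $x_v=x$. Solving its equations for $\theta$ and $u$ shows that every smooth curve $q(\cdot)$ determines a motion. It also shows that $x\mapsto(q,\dot q,\ddot q,q^{(3)})$ is a global diffeomorphism. The robot is *at rest* when the three derivatives vanish.

**Definition 3.** The controller (1) has *order* $k$ if it depends on $x$ only through $q,\dot q,\dots,q^{(k)}$.

Order three is no restriction. Order two excludes the actual jerk, whether it is measured or computed from $x$. A controller of any order may still compute derivatives of $q_v$ from the virtual state and the signals available to it.

### 3.2 Locking motions

Regard $M$ as a Riemannian metric. Along a curve starting at $q_0$, define a *frame* $F(t)$ by parallel transport:

$$M\dot F+C(q,\dot q)F=0,\qquad F(0)=F_0:=M(q_0)^{-1/2}.$$

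Since $\dot M=C+C^\top$, we have $F^\top MF=I$. Hence $F$ and $F^{-1}$ are uniformly bounded. The frame depends on the path but not on its speed. For any curve $a(t)$, the equation $M\ddot a+C\dot a=\tau$ is equivalent to

$$\dot a=Fw,\qquad \dot w=F^\top\tau .\tag{4}$$

We call $M$ *flat* if its curvature vanishes identically, and *curved* otherwise. We use Bochner's theorems (Petersen, 2016): on a compact flat manifold, harmonic one-forms and Killing fields are parallel, and a torus with nonnegative Ricci curvature is flat.

If $M$ is flat, then $F=F(q)$ depends only on the endpoint in $\mathbb R^n$. This function is periodic, because the $n$-torus carries $n$ independent harmonic one-forms.

**Definition 4.** The inertia is *lockable* if it is curved, or if it is flat and some convex combination of the matrices $F(q)$ is singular.

Constant inertias and single-link inertias are not lockable. Flat lockable inertias do exist. Let $\varphi$ be a diffeomorphism of the plane that commutes with the period translations, is the identity outside small discs, and is a half-turn near their centres. Then $M=(\partial\varphi)^\top\partial\varphi$ is flat, and its parallel frame $(\partial\varphi)^{-1}$ takes both values $\pm I$.

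**Lemma 2.** *Let $M$ be lockable. There are an open ball $O$, a point $q_0\in O$, a compact set $O'\subset O$ and a unit vector $\lambda$ with the following property. For every $\epsilon>0$, some periodic motion in $O'$, starting at rest at $q_0$, satisfies*

$$|\rho(t)|\le\epsilon(1+t)\quad(t\ge0),\qquad \rho(t):=\int_0^t\lambda^\top F(s)\,ds .\tag{5}$$

*If the curvature at $q_0$ is nonzero, $O$ can be any ball about $q_0$. In that case, for every $V>0$, a motion of speed at most $V$ achieves $|\rho|\le c/V$.*

*Proof.* Suppose that the curvature at $q_0$ is nonzero. Then $O$ contains a loop at $q_0$ with nontrivial holonomy. Traverse it smoothly with period one, resting near integer times. We get $F(t+1)=F(t)T$ with $T$ orthogonal and $T\ne I$.

Put $\bar F=\int_0^1F$. Since $\ker(T-I)$ has dimension less than $n$, some unit $\lambda$ is orthogonal to $\bar F\ker(T-I)$. At integer times,

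$$\rho(k)=\lambda^\top\bar F(I+T+\dots+T^{k-1}).$$

This covector vanishes on $\ker(T-I)$. On the complementary subspace $\operatorname{range}(T-I)$ the sum telescopes. Thus $\rho$ is bounded. Running the loop $\nu$ times faster replaces $\rho(t)$ by $\rho(\nu t)/\nu$, which gives both claims.

In the flat case, choose $\lambda$ with $\lambda^\top\sum_i\alpha_iF(q_i)=0$ for a singular convex combination. Let $O$ contain $q_0$ and the $q_i$. Take a motion of period one that travels along segments between these points and rests at $q_i$ for a time close to $\alpha_i$. Then $|\rho(t)|\le\epsilon t+c$, and speeding up gives (5). ∎

## 4. Trajectory tracking controllers of flexible-joint robots

### 4.1 Necessity of jerk

Lemma 2 alone gives no obstruction, because gains that grow with the speed could generate large spring forces. We show that a contracting controller of order two cannot generate them.

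**Theorem 1.** *Let $M$ be lockable, and consider a controller*

$$u=\eta(x_v,q,\dot q,\ddot q,z,t)+\omega,\qquad \dot z=h(x_v,q,z,t).\tag{6}$$

*If $z$ is present, assume that it stays in a compact set depending only on $z(0)$ and on a bound for $(x_v,q)$. Then the closed-loop virtual system has no contraction rate $\beta>0$.*

*Proof.* Suppose that it has rate $\beta$. Take $O,O',q_0,\lambda$ from Lemma 2.

Fix a virtual rest state $x_*$, with $q_v=q_*$ and $\theta_v=q_*+K^{-1}\nabla P(q_*)$. Along any motion, $x_v\equiv x_*$ is a solution for the input $\omega=\nabla P(q_*)-\eta$. (For a set-point controller with steady state $x_*$, this input is zero.) Along all motions in $O$, the state $z$ stays in one compact set.

Write $a=\delta q_v$ and $\vartheta=\delta\theta_v$. The variational link equation is (4) with

$$\tau=K\vartheta-\big(K+\nabla^2P(q_*)\big)a-D(q)\dot a .\tag{7}$$

Consider all motions in $O$ that start at rest at $q_0$. Take $a(0)=\lambda$, with the other initial variations zero.

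We shall modify a motion after a time $t$ by a *cut of degree* $j\in\{0,1\}$. Let $T_j(s)$ be the Taylor polynomial of degree $j$ of $q(t+s)$. Let $\chi$ be a fixed smooth function, equal to one near $0$ and to zero near $1$. For $0\le s\le\varepsilon$, replace $q(t+s)$ by

$$T_j(s)+\chi(s/\varepsilon)\big(q(t+s)-T_j(s)\big).$$

For small $\varepsilon$ this is a motion in $O$, and it coincides with $T_j$ near $s=\varepsilon$. Its derivatives up to order $j+1$ remain bounded as $\varepsilon\to0$.

*Step 1: on each compact set of pairs $(q(t),\dot q(t))$, the bound (2) holds whatever the acceleration and jerk.*

Apply a cut of degree one. During the cut, $(q,\dot q,\ddot q)$ is bounded independently of $\varepsilon$. By (6), so are the coefficients of the equation for $(\delta x_v,\delta z)$. Hence $\delta x_v(t+\varepsilon)\to\delta x_v(t)$.

At time $t+\varepsilon$ the acceleration and jerk vanish. The actual state therefore lies in a compact set determined by the given one. Apply (2) at that time and let $\varepsilon\to0$.

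*Step 2: there is a constant $G$ such that, whatever the speed,*

$$|(a,\dot a,\vartheta)(t)|\le cGe^{-\beta t}\qquad\text{whenever }q(t)\in O'.\tag{8}$$

Apply a cut of degree zero. During the cut, $(q,\dot q)$ is bounded independently of $\varepsilon$. By Step 1, so is $\delta x_v$, and in particular $\dot\vartheta$. By the link equation, so is $\ddot a$. Thus $(a,\dot a,\vartheta)$ changes by $O(\varepsilon)$.

At the end of the cut the robot is at rest at $q(t)$. Letting $\varepsilon\to0$ proves (8), where $G$ is the constant in (2) for rest states over $O'$. The factor $c$ only converts momenta to velocities.

*Step 3: locking.*

Use a motion from Lemma 2. By (4), (7) and (8), the quantities $a,w,\dot w$ are bounded by $cGe^{-\beta t}$, with $c$ independent of that motion. Integration by parts gives

$$1=\lambda^\top a(0)=-\int_0^\infty\dot\rho\,w\,dt=\int_0^\infty\rho\,\dot w\,dt\le cG\int_0^\infty|\rho(t)|e^{-\beta t}dt .\tag{9}$$

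By (5), the right side is at most $cG\epsilon(\beta^{-1}+\beta^{-2})$. This is a contradiction for small $\epsilon$. ∎

The proof also quantifies the loss when the speed is limited.

**Corollary 1.** *Let $O$ be a ball about a point $q_0$ of nonzero curvature. Suppose that a controller as in Theorem 1 satisfies Definition 1 for the motions in $O$ of speed at most $V$. Let $G$ be a constant in (2), at $x_v\equiv x_*$, for those motions that start at rest at $q_0$ and end at rest. Then*

$$\beta\le cG/V,$$

*where $c$ depends only on the robot and on $O$.*

*Proof.* A cut of degree zero multiplies the maximal speed by at most a fixed factor. A cut of degree one changes it by $O(\varepsilon)$. The preceding proof therefore applies to a locking loop whose speed is a fixed fraction of $V$. Insert $|\rho|\le c/V$ in (9). ∎

One might hope to keep the rate by letting the overshoot depend on the whole motion. The next result excludes this.

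**Theorem 2.** *Let $M$ be lockable. Let $\eta$ be a static feedback of order two that is constant or periodic in $t$, and let $x_*$ be a virtual rest state. For every $\beta>0$ there is a periodic motion such that the variational system at $x_v\equiv x_*$ has some period $T$ and a Floquet multiplier of modulus greater than $e^{-\beta T}$.*

*If $M$ is curved, the motion can be confined to any ball about a point of nonzero curvature.*

*Proof.* Let $T_0$ be a period of $\eta$, and keep the notation above. The variational equation for $\xi=\delta x_v$ involves only $(q,\dot q,\ddot q,t)$. In this proof we therefore allow all $C^2$ curves in $O$ as motions, and "rest" means $\dot q=\ddot q=0$. A periodic $C^2$ example can be smoothed, since its monodromy depends continuously on $q$ in the $C^2$ norm.

Suppose that no example exists. Let $\mathcal S$ consist of the matrices $e^{\beta kT_0}\Phi$, where $k\ge1$ and $\Phi$ is the transition matrix of a motion on $[0,kT_0]$ that starts and ends at rest at $q_0$. This is a semigroup of invertible matrices with spectral radii at most one.

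*Step 1: choice of a variation.*

Let $\Lambda$ be the span of the vectors $F^\top\lambda$, over the final frames $F$ of all paths in $O$ from $q_0$. Let $\Pi$ be the orthogonal projector onto $\Lambda$. Then

$$\lambda^\top\dot a=\lambda^\top F\,\Pi w,\qquad \rho=\rho\,\Pi .\tag{10}$$

Preceding a path by a loop multiplies its final frame on the right by an orthogonal holonomy matrix. All such matrices preserve $\Lambda$, so they commute with $\Pi$.

Let $E$ be the space of initial variations for which $\lambda^\top a$ and $\Pi w$ vanish identically along every motion from rest at $q_0$. It is a proper subspace. By concatenation of motions, it is $\mathcal S$-invariant.

Choose a minimal nonzero invariant subspace $E'/E$ of $\mathbb R^{4n}/E$, and fix $\xi(0)=\xi_0\in E'\setminus E$. By Lemma 1, the set $\mathcal S\xi_0$ lies within a bounded distance of $E$.

*Step 2: bounds independent of the speed.*

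Put $\psi=(\lambda^\top a,\Pi w,\Pi\dot w)$. By (4) and (7), $\psi,\dot\psi,\ddot\psi$ are linear in $\xi$. Their coefficients are continuous in $(q,\dot q,\ddot q,F,t)$ and periodic in $t$. All three vanish on solutions that start in $E$.

Suppose that $(q,\dot q,\ddot q)(t)$ lies in a given compact subset of $O\times\mathbb R^{2n}$. We can return to rest at $q_0$ at a time $kT_0\in[t+T_0,t+2T_0]$, keeping $(q,\dot q,\ddot q)$ in a fixed compact set. To do so, continue with the quadratic Taylor polynomial, apply a cut of degree zero of fixed small duration, and follow a segment to $q_0$.

Let $\Phi_1$ be the transition matrix on $[0,t]$, and let $\Phi_2$ be that of the return. Then $\Phi_2^{-1}$ is uniformly bounded, and $\Phi_2^{-1}E=\Phi_1E$. By Step 1,

$$\operatorname{dist}\big(\xi(t),\Phi_1E\big)\le ce^{-\beta t}.$$

Consequently $\psi,\dot\psi,\ddot\psi$ are $O(e^{-\beta t})$ on each compact set of $(q,\dot q,\ddot q)$.

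During a cut of degree one, $\ddot\psi$ is thus bounded, and $\dot\psi$ changes by $O(\varepsilon)$. Hence $\dot\psi=O(e^{-\beta t})$ on each compact set of $(q,\dot q)$. A cut of degree zero then gives

$$|\psi(t)|\le ce^{-\beta t}\tag{11}$$

whenever $q(t)$ lies in a given compact subset of $O$.

*Step 3: locking.*

Since $\xi_0\notin E$, along some motion either $\lambda^\top a$ or $\Pi w$ is nonzero at some time.

Suppose that $\Pi w\ne0$. Some path from $q_0$ has a final frame $F'$ with $\lambda^\top F'\Pi w\ne0$. Stop by a cut, retrace the motion to $q_0$, and follow this path, all within a time $2\varepsilon$. By (11), $\Pi w$ changes by $O(\varepsilon)$. So $\lambda^\top\dot a\ne0$ at the end, by (10).

In either case, $\lambda^\top a\ne0$ at some time along some motion. Stop and retrace that motion quickly. By (10) and (11), we reach a time $t_1$ at which the robot is at rest at $q_0$, with $F=F_0$ and $\lambda^\top a(t_1)\ne0$.

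Continue with a motion from Lemma 2. As in (9),

$$|\lambda^\top a(t_1)|=\Big|\int_0^\infty\rho(s)\,\Pi\dot w(t_1+s)\,ds\Big|\le c\,\epsilon ,$$

with $c$ independent of $\epsilon$. This is a contradiction. ∎

**Remark 1.** For curved $M$, another gyroscopic matrix does not help. Let $C$ be smooth and linear in $\dot q$, with $\dot M-2C$ skew-symmetric and $C\dot q$ unchanged. It defines a metric connection with totally skew torsion. If such a connection is flat, the metric has nonnegative sectional curvature (Agricola and Friedrich, 2010), and so it is flat by Bochner's theorem. Hence the connection has nonzero curvature somewhere, and the proofs apply at such a point.

### 4.2 Tracking controller design

Let $x_d$, with motor position $\theta_d$ and torque $u_d$, be the motion determined by $q_d$. Put

$$e=q_v-q_d,\qquad f=K(\theta_v-\theta_d),\qquad B=KM_m^{-1}.$$

We use controllers of the form

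$$u=u_d+D_m(\dot\theta_v-\dot\theta_d)+f-Ke+B^{-1}v+\omega ,\tag{12}$$

where $v$ is to be chosen. They turn (3) into

$$M\ddot e+C(q,\dot q)\dot e=f+r,\qquad \ddot f=v+B\omega ,\tag{13}$$

where

$$\begin{aligned}
r&=-D(q)\dot e-Ke-\nabla P(q_v)+\nabla P(q_d)-\Delta,\\
\Delta&=[M(q)-M(q_d)]\ddot q_d+[C(q,\dot q)-C(q_d,\dot q_d)+D(q)-D(q_d)]\dot q_d .
\end{aligned}$$

The term $\Delta$ does not depend on $x_v$. Assumption 1 gives

$$|\delta r|\le c(|\delta e|+|\delta\dot e|),\qquad\text{and}\qquad |r|\le c(|e|+|\dot e|)\ \text{ if }x_v=x .\tag{14}$$

Thus an estimate derived from (13) and (14) applies both to the virtual variations and to the actual tracking errors.

**Remark 2.** The original design also makes $q_v\equiv q_d$ a solution along every motion. By (3), this requires the term $B^{-1}C(q,q^{(3)})\dot q_d$ in $u$. For moving references, that requirement must in general be relaxed if jerk is to be removed. Below, $x_d$ solves the virtual closed loop when $\Delta\equiv0$. This holds along $x=x_d$, and along every motion for a set-point. Global tracking is proved directly. Theorems 1 and 2 assume no steady-state requirement.

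**Theorem 3.** *Let $M$ not be lockable. For every reference and every $\beta>0$, there is a static feedback of order one that makes the virtual system strictly differentially passive with rate $\beta$ and tracks $x_d$ at rate $\beta$.*

*Proof.* The convex hull $\mathcal F$ of the frames $F(q)$ is compact and consists of invertible matrices. For measurable $F(t)\in\mathcal F$, consider the system $\dot X=A(F)X$, with $X=(a,w,\phi)$, given by

$$\dot a=Fw,\qquad \dot w=-F^\top(a+\phi),\qquad \dot\phi=-\phi+Fw .\tag{15}$$

It satisfies $\frac{d}{dt}|X|^2=-2|\phi|^2$.

We claim that $|X(1)|\le\varrho|X(0)|$ for some $\varrho<1$ independent of $F(\cdot)$. Otherwise, take solutions with $|X_k(0)|=1$ and $|X_k(1)|\to1$. Along a subsequence, $X_k$ converges uniformly and $F_k$ converges weak-$*$ to a function with values in $\mathcal F$. The limit solves (15) and has constant norm one, so $\phi\equiv0$. The third equation and the invertibility of $F$ give $w\equiv0$. The second then gives $a\equiv0$, a contradiction.

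So (15) is uniformly exponentially stable. Following the standard construction for linear inclusions (Molchanov and Pyatnitskiy, 1989), take $\gamma>0$ small and define the norm

$$\|X_0\|=\sup_{F(\cdot),\,t\ge0}e^{\gamma t}|X(t)|,\qquad X(0)=X_0 .$$

Then $\|e^{tA(F)}X\|\le e^{-\gamma t}\|X\|$ for all $F\in\mathcal F$ and $t\ge0$.

For $\mu\ge1$, put

$$Y=\dot f+\mu f+\mu^3e+2\mu^2\dot e,\qquad v=-(\beta+1)Y-\mu\dot f-\mu^3\dot e-2\mu^2\ddot e .$$

Here $\ddot e$ stands for its expression from (13), a function of $(x_v,q,\dot q,t)$. The feedback therefore has order one. It gives $\dot Y=-(\beta+1)Y+B\omega$.

The variable $X=(\mu e,\ F(q)^{-1}\dot e,\ -f/\mu-\mu e)$ obeys

$$\dot X=\mu A(F(q))X+(0,\ F^\top r,\ -Y/\mu).$$

By (14), with $c>0$ independent of $\mu$,

$$\tfrac{d}{dt}\|\delta X\|\le(c-\gamma\mu)\|\delta X\|+c|\delta Y|\qquad\text{almost everywhere.}$$

Choose $\mu$ with $2\gamma\mu\ge2\beta+2c+1$. Then $W=\|\delta X\|^2+c^2|\delta Y|^2$ satisfies Definition 2 with $y=2c^2B^\top Y$. The same calculation for the actual errors proves tracking. ∎

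**Corollary 2.** *The least order of a static feedback that gives a positive contraction rate is three if $M$ is lockable, and at most one otherwise. Orders three and one, respectively, allow every rate.*

*Proof.* It remains to see that order three allows every rate. This is the result of Reyes-Báez et al. (2017); we check it in the present terms. Put $b=\beta+1$ and

$$s=\dot e+be,\qquad Y_1=M\dot s+Cs+bMs,\qquad Y_2=\dot Y_1+bY_1 .$$

By (3), $Y_1$ is $K\theta_v$ plus a function of $(q_v,\dot q_v,q,\dot q,t)$. Hence $(e,s,Y_1,Y_2)$ are coordinates for $x_v$, and a feedback of order three imposes $\dot Y_2=-bY_2+B\omega$. By Young's inequality,

$$|\delta e|^2+k_1\,\delta s^\top M\delta s+k_2\big(|\delta Y_1|^2+|\delta Y_2|^2\big)$$

satisfies Definition 2 when first $k_1$ and then $k_2$ are chosen large. ∎

Theorem 1 allows memory driven by the actual position. Memory driven by the actual speed removes the obstruction, because it keeps the gain high after a sudden stop.

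**Theorem 4.** *For every robot satisfying Assumption 1, every reference and every $\beta>0$, there are $b,\kappa>0$ such that (12), with*

$$\begin{aligned}
v&=-L^3M(q)(\dot e+be)-3L^2f-3L\dot f,\\
\dot L&=-L+\kappa(1+|\dot q|^2),\qquad L(0)>0,
\end{aligned}\tag{16}$$

*makes the virtual system strictly differentially passive with rate $\beta$ and tracks $x_d$ at rate $\beta$. In the actual closed loop, $L$ is bounded.*

*Proof.* Note that $L\ge\min\{L(0),\kappa\}$ and $\delta L=0$. Put $\sigma=M(q)(\dot e+be)$ and $\zeta=(\sigma,f/L,\dot f/L^2)$. Then

$$\dot e=-be+M^{-1}\sigma,\qquad \dot\zeta=LA\zeta-\frac{\dot L}{L}N\zeta+(r_1,\ 0,\ L^{-2}B\omega),$$

where $r_1=r-C\dot e+bM\dot e+\dot MM^{-1}\sigma$. In the following matrices, each entry is a multiple of $I_n$. We have $N=\operatorname{diag}(0,1,2)$, and we set

$$A=\begin{bmatrix}0&1&0\\0&0&1\\-1&-3&-3\end{bmatrix},\quad
Q=\begin{bmatrix}6&5&1\\5&14&3\\1&3&2\end{bmatrix},\quad
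R=\begin{bmatrix}6&10&3\\10&42&12\\3&12&10\end{bmatrix}.$$

Direct multiplication gives

$$QA+A^\top Q=-\operatorname{diag}(2,8,6),\qquad Q+QN+NQ=R .$$

The leading minors of $Q$ are $6,59,80$, and those of $R$ are $6,152,998$. Both matrices are therefore positive definite. Define

$$U=|\delta e|^2+\delta\zeta^\top Q\,\delta\zeta,\qquad U_1=|\delta e|^2+\delta\zeta^\top R\,\delta\zeta,\qquad W=U/L .$$

There are absolute constants $m_1,m_2>0$ with $m_1U\le U_1\le m_2U$. Fix $b=\beta+m_2/2$.

By (14), $|\delta r_1|\le c(1+|\dot q|)\sqrt U$. Take $y=2L^{-3}B^\top(Q\zeta)_3$. Differentiate $W$, and add and subtract $2b\,\delta\zeta^\top Q\,\delta\zeta$. With a constant $c_0$ independent of $\kappa$ and $L$, this gives

$$\begin{aligned}
L(\dot W-\delta y^\top\delta\omega)
&\le-2bU-2L|\delta\zeta|^2+c_0(1+|\dot q|)|\delta\zeta|\sqrt U-\frac{\dot L}{L}U_1\\
&\le-(2b-m_2)U+\Big(\frac{c_0^2}{4}-\kappa m_1\Big)\frac{1+|\dot q|^2}{L}\,U .
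\end{aligned}$$

The second line follows by completing the square in $|\delta\zeta|$ and using (16). Any $\kappa\ge c_0^2/(4m_1)$ yields Definition 2.

For the actual robot, define $U$ and $W$ with $(e,\zeta)$ in place of their variations. By (14), the same calculation gives $U(t)\le L(t)W(0)e^{-2\beta t}$. Since $|\dot q|^2\le c(1+U)$,

$$\dot L\le-L+\kappa(1+c)+\kappa cW(0)e^{-2\beta t}L .$$

The last coefficient is integrable, so $L$ is bounded by Gronwall's inequality. Hence solutions exist for all $t\ge0$, and $(e,\dot e,f,\dot f)=O(e^{-\beta t})$. ∎

## 5. Example: a two-link flexible-joint robot

The inertia of a serial arm on a fixed base does not depend on $q_1$. This gives a simple test.

**Proposition 1.** *Suppose that $M$ does not depend on $q_1$. If $M_{11}$ is not constant, then $M$ is curved. If $n=2$ and $M_{11}$ is constant, then $M$ is not lockable.*

*Proof.* The field $\partial/\partial q_1$ is a Killing field on the torus. If $M$ is flat, this field is parallel, so its squared length $M_{11}$ is constant.

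Now let $n=2$ and $M_{11}=m$ be constant. The one-forms

$$\sqrt m\,dq_1+\frac{M_{12}(q_2)}{\sqrt m}\,dq_2,\qquad \sqrt{\det M(q_2)/m}\;dq_2$$

are closed and orthonormal. So $M$ is flat, and their dual frame is parallel. This frame is upper triangular with positive diagonal, and so are its convex combinations. It differs from $F(q)$ by a constant right factor. ∎

For the planar elbow arm, $M_{11}=\alpha+2\gamma\cos q_2$ with $\gamma=m_2l_1l_{c2}$. Here $m_2$ is the mass of the second link, $l_1$ is the length of the first, and $l_{c2}$ is the distance from the elbow to the second centre of mass. If $\gamma\neq0$, a static feedback needs jerk to achieve a uniform contraction rate, for any stiffness and damping. The controller (12), (16) needs neither acceleration nor jerk. The single link simulated in Reyes-Báez et al. (2017) has constant inertia, so the obstruction does not appear there.

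The locking effect can be computed explicitly. Let the shoulder turn at a constant speed $\nu$, with the elbow fixed and $\sin q_2\neq0$. Then $C$ is constant and skew-symmetric, with $C_{12}=-\gamma\nu\sin q_2$. With no gravity, constant damping and the virtual motors held fixed, the characteristic polynomial of the virtual links is

$$\det(Ms^2+Ds+K)+(\gamma\nu\sin q_2)^2s^2 .$$

Two of its roots tend to zero like $1/\nu$. To keep a fixed rate, the spring force must compensate the gyroscopic force, which depends on $\dot q$. Producing that force exactly through the motors takes two more derivatives.

## 6. Conclusion

We have determined when acceleration and jerk can be removed from v-dPBC of revolute FJRs with linear springs, for the pH-like virtual system and a rate that is uniform over all motions. For static feedback there are two cases. If the inertia is lockable, the order of the original controller is optimal. Otherwise, position and velocity scheduling suffice. One speed-driven state makes these two signals sufficient in both cases, with the steady-state requirement relaxed as in Remark 2.

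We have not determined whether the bound $\beta\le cG/V$ is sharp. The lower bounds also do not cover virtual systems with a different link equation, beyond those of Remark 1.
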